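# Switched Negative Imaginary Feedback Loops: Exact Stability Conditions on the Switching Instants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the positive feedback loop of a switched negative imaginary (NI) system and a switched output strictly negative imaginary (OSNI) system under the observability, steady-state and storage function hypotheses of Shi, Petersen and Vladimirov. We show that these hypotheses alone do not imply asymptotic stability, and we determine exactly for which switching instants they do. Let $\tau_k$ be the gaps between the instants at which switching is allowed. The hypotheses imply asymptotic stability for all linear loops with quadratic storage if and only if $\sum\tau_k^7=\infty$, for all real analytic loops if and only if $\sum\tau_k^m=\infty$ for every $m$, and for all locally Lipschitz loops if and only if $\limsup\tau_k>0$. Sufficiency follows from a convergence theorem that also admits weaker observability, undamped modes and increases of the storage within a finite budget. A flexible structure example illustrates the results.

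## 1. Introduction

Negative imaginary (NI) systems [1, 2] model flexible structures whose force actuators and position sensors are colocated. In the nonlinear theory [3, 4], the NI property is dissipativity with supply rate $u^T\dot y$. An output strictly negative imaginary (OSNI) system also dissipates a multiple of $\|\dot y\|^2$. Without switching, asymptotic stability of NI feedback loops is obtained from LaSalle's principle; see [4] and the recent work [5].

Shi, Petersen and Vladimirov [6] carried these notions over to switched systems. Their Theorem 3 asserts asymptotic stability of an NI–OSNI loop under hypotheses recalled in Section 2. The only restriction on the switching instants is that they do not accumulate in finite time.

However, the closed-loop storage is only a weak Lyapunov function. When dwell times shrink to zero, limit trajectories solve a convexified system and need not follow any single mode. Existing invariance results avoid this by requiring recurring dwell times of a fixed length [7, 8], or by imposing conditions on the convexified or limiting dynamics [8, 9, 10]. Series conditions are known for the related problem of intermittent damping. For a fixed controllable skew-symmetric system, [11, Corollary 5.5] proves convergence when the lengths of the damping intervals, raised to a power given by the Kalman rank condition, have a divergent sum. The same power governs the short-time decay of linear dissipative systems [12].

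The present paper shows that [6, Theorem 3] fails as stated, even for a linear loop with two modes, and replaces it by necessary and sufficient conditions on the switching instants (Theorem 4). For linear and analytic loops, the dwell times may tend to zero and nothing is assumed about the convexified dynamics. In the linear case, the hypotheses of [6] give the exponent seven regardless of the orders and the number of channels. Necessity is proved for every sequence of instants, however irregular. Of the implications in Theorem 4, the sufficiency of $\limsup\tau_k>0$ is essentially known [7, 8]; to our knowledge, the others are new. For linear loops that satisfy these hypotheses with common quadratic storage, and whose plant has one or two states per channel, we also give an exact test for arbitrary switching (Theorem 5).

Section 2 fixes the setting. Section 3 introduces the dissipation index of a mode and bounds it. Section 4 contains the stability results and their converses. Section 5 gives an example, and Section 6 is the conclusion.

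**Notation:** $\|\cdot\|$ is the Euclidean norm, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. $L_F$ is the Lie derivative along $F$. Smooth means $C^\infty$. All time intervals have positive length.

## 2. Preliminaries

Consider the systems
$$
H_1:\ \dot x=f_\sigma(x,u),\ \ y=h(x);\qquad H_2:\ \dot{\tilde x}=\tilde f_\sigma(\tilde x,\tilde u),\ \ \tilde y=\tilde h(\tilde x),
$$
where $x\in\mathbb R^n$, $\tilde x\in\mathbb R^{\tilde n}$, the inputs and outputs lie in $\mathbb R^p$, and $\sigma$ takes values in a finite set $\mathcal I$. The maps $f_i,\tilde f_i$ are locally Lipschitz, $h,\tilde h$ are $C^1$, and all of them vanish at the origin. With $u=\tilde y$, $\tilde u=y$ and $z=(x,\tilde x)$, we write the closed loop as $\dot z=F_\sigma(z)$.

**Definition 1.** The closed loop is an *NI loop* if there are $\epsilon>0$ and positive semidefinite $C^1$ functions $V_i,\tilde V_i$ such that, in each mode $i$ and for all states and input values,
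$$
\dot V_i\le u^T\dot y,\qquad \dot{\tilde V}_i\le\tilde u^T\dot{\tilde y}-\epsilon\|\dot{\tilde y}\|^2, \tag{1}
$$
and $W_i(z):=V_i(x)+\tilde V_i(\tilde x)-h(x)^T\tilde h(\tilde x)$ is positive definite. The loop has *common storage* if $V_i,\tilde V_i$ do not depend on $i$. It is *smooth* or *analytic* if $f_i,\tilde f_i,h,\tilde h$ are. It is *linear* if these maps are linear and the storage functions are quadratic.

Adding the inequalities (1) gives
$$
d_i:=-L_{F_i}W_i\ \ge\ \epsilon\|L_{F_i}\tilde h\|^2 . \tag{2}
$$

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with gaps $\tau_k=t_{k+1}-t_k$. A signal *follows* the schedule if it has a constant value $i_k$ on each $[t_k,t_{k+1})$. Every signal considered here follows some schedule. We allow $i_{k+1}=i_k$ and, as in [6], the modes may be selected by state feedback. A signal is *ordered* if $V_{i_{k+1}}\le V_{i_k}$ and $\tilde V_{i_{k+1}}\le\tilde V_{i_k}$ everywhere, for all $k$. With common storage, every signal is ordered.

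**Definition 2.** An NI loop is *asymptotically stable on a schedule* if the origin is Lyapunov stable and locally attractive, with neighbourhoods common to all ordered signals that follow the schedule.

For ordered signals, $\min_iW_i(z(t))\le\max_iW_i(z(0))$. Hence Lyapunov stability always holds, as in [6, Theorem 2], and only attractivity is in question.

The following assumptions from [6] refer to an arbitrary time interval. The first two apply to each of $H_1$ and $H_2$.

**Assumption I:** A constant output forces a constant state, and a zero output forces a zero state.

**Assumption II:** A constant state forces a constant input, and a zero state forces a zero input.

**Assumption III:** In the cascade $\tilde u=y$, a constant input $u\ne0$ cannot produce $\tilde y\equiv u$.

An NI loop that satisfies Assumptions I–III in each fixed mode is called *standard*. The setting of [6, Theorem 3] is a standard loop with an ordered signal. Our counterexamples to that theorem satisfy the three assumptions along every signal.

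## 3. Dissipation index of a mode

In this section, we quantify how quickly a mode begins to dissipate storage.

**Definition 3.** Mode $i$ is *damped* if $W_i$ is not constant on any interval along any nonzero solution of $\dot z=F_i(z)$. It has *index at most $\nu$ on $B_\rho$* if $F_i$ is smooth and there is a smooth function $\omega$ with $0\le\omega\le d_i$ and
$$
\sum_{j=0}^{2\nu-2}|L_{F_i}^j\omega(z)|>0\qquad\text{for }0<\|z\|\le\rho .
$$

The first lemma is the single-mode argument of [6].

**Lemma 1.** In a standard loop, a solution of $\dot z=F_i(z)$ on which $\tilde y$ is constant over an interval is zero. In particular, every mode is damped and has no nonzero equilibrium.

*Proof.* Assumptions I and II show in turn that $\tilde x$, $y$ and $x$ are constant. Since $u=\tilde y$, Assumption III gives $\tilde y=0$. Assumptions I and II then give $\tilde x=0$, $y=0$ and $x=0$. The mode is damped by (2). ∎

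**Lemma 2.** For an analytic standard loop and any $\rho>0$, there is $\nu$ such that every mode has index at most $\nu$ on $B_\rho$.

*Proof.* Fix $i$, and let $\omega=\epsilon\|L_{F_i}\tilde h\|^2$ and $\omega_j=L_{F_i}^j\omega$. If all $\omega_j$ vanish at $z$, analyticity makes $\omega$ vanish along the solution through $z$. Thus $z=0$ by Lemma 1.

The ring of analytic germs at the origin is Noetherian. Hence, for some $m$, the function $\omega_{m+1}$ is a combination of $\omega_0,\dots,\omega_m$ with analytic coefficients on an open neighbourhood $U$ of the origin. By differentiation, so is every later $\omega_j$. Therefore $\omega_0,\dots,\omega_m$ have no common zero in $U\setminus\{0\}$. By compactness, finitely many $\omega_j$ have no common zero in $B_\rho\setminus U$. Since $\mathcal I$ is finite, the claim follows. ∎

The index can also be bounded from open-loop data, without Assumptions I–III.

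**Lemma 3.** Suppose mode $i$ of a smooth NI loop has no nonzero equilibrium and that, in this mode, the following hold for some integers $r,\tilde r\ge1$.

1. For $H_1$ with a constant input, $\dot y(0)=\cdots=y^{(r)}(0)=0$ implies $\dot x(0)=0$.
2. There is a smooth map $\Psi$ with $(\tilde x,\tilde u)=\Psi(\tilde y,\dot{\tilde y},\dots,\tilde y^{(\tilde r)})$ along all smooth trajectories of $H_2$.

Then the mode has index at most $r+\tilde r$ on every ball.

*Proof.* Let $\nu=r+\tilde r$ and $\omega=\epsilon\|L_{F_i}\tilde h\|^2$. Suppose $L_{F_i}^j\omega(z)=0$ for $j\le2\nu-2$. Along the solution from $z$, we have $\|\dot{\tilde y}(t)\|^2=O(t^{2\nu-1})$, so the derivatives of $\tilde y$ of orders $1,\dots,\nu$ vanish at $t=0$. By Condition 2, $\tilde x$ and $y=\tilde u$ differ from their initial values by $O(t^{r+1})$. In particular, $\dot{\tilde x}(0)=0$.

The input $u=\tilde y$ also differs from $u(0)$ by $O(t^{r+1})$. By Gronwall's inequality, freezing it at $u(0)$ changes the output of $H_1$ by $O(t^{r+2})$. Condition 1 therefore gives $\dot x(0)=0$. Thus $z$ is an equilibrium, and $z=0$. ∎

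We now turn to linear loops and temporarily omit the mode index. Write $\dot x=Ax+Bu$, $y=Cx$ and $V=\frac12x^TPx$. Here $P>0$, because $V(x)=W(x,0)$. In terms of $g=Px-C^Tu$, the first inequality in (1) is
$$
g^TAP^{-1}g+g^T(AP^{-1}C^T+B)u\le0\qquad\text{for all }g,u.
$$
With $M=AP^{-1}$, this gives the familiar form of the NI lemma [1, 2]:
$$
\dot x=M(Px-C^Tu),\qquad M+M^T\le0. \tag{3}
$$
The same holds for $H_2$. If $W=\frac12z^TQz$, then $\dot z=\operatorname{diag}(M,\tilde M)Qz$. In the coordinates $\zeta=Q^{1/2}z$,
$$
\dot\zeta=(S-R)\zeta,\qquad S=-S^T,\qquad R=R^T\ge0,\qquad d=\zeta^TR\zeta, \tag{4}
$$
where $S-R=Q^{1/2}\operatorname{diag}(M,\tilde M)Q^{1/2}$.

Along the solution from $\zeta_0$, the derivatives of $d$ of orders $0,\dots,2\nu-2$ vanish at $t=0$ exactly when $R(S-R)^j\zeta_0=0$ for all $j<\nu$. By induction, this is equivalent to $RS^j\zeta_0=0$ for all $j<\nu$. In that case, the same derivatives vanish for every smooth $\omega$ with $0\le\omega\le d$. Hence the index is at most $\nu$, on any ball, if and only if
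$$
\bigcap_{j=0}^{\nu-1}\ker RS^j=\{0\}. \tag{5}
$$
We call the least such $\nu$ *the index* of the linear mode; $\nu-1$ is the hypocoercivity index of [12]. By the Cayley–Hamilton theorem, it is finite for every damped linear mode.

**Theorem 1.** Every mode of a linear standard loop has index at most $4$. Moreover, in each mode, $M$ is invertible, $C$ has full row rank, $x$ is a linear function of $(y,\dot y)$, and
$$
M^{-1}\ker C\subseteq\operatorname{im}C^T,\qquad p\le n\le2p. \tag{6}
$$
The corresponding statements hold for $H_2$.

*Proof.* By Lemma 1, $\operatorname{diag}(M,\tilde M)Q$ is invertible, and hence so is $M$. By Assumption II, $B=-MC^T$ is injective, so $C$ has full row rank. With $N=-M^{-1}$, equation (3) becomes
$$
N\dot x+Px=C^Tu,\qquad N+N^T\ge0. \tag{7}
$$

Let the columns of $E$ be a basis of $\ker C$ with $E^TPE=I$, and put $Z=E^TNE$. (If $\ker C=\{0\}$, this step is unnecessary.) Suppose $Zv=\mu v$ for some $\mu\in\mathbb C\setminus\{0\}$, where we may take $\operatorname{Re}v\neq0$. Then $x(t)=\operatorname{Re}(e^{-t/\mu}Ev)$ satisfies $E^T(N\dot x+Px)=0$. Since $\ker E^T=\operatorname{im}C^T$, it solves (7) for some smooth input. Its output is zero and its state is not, contrary to Assumption I.

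Thus $Z$ is nilpotent. The matrix $Z+Z^T$ is positive semidefinite with zero trace, so $Z$ is skew-symmetric. A nilpotent skew-symmetric matrix is zero. This proves the inclusion in (6), and comparing dimensions gives $n-p\le p$.

Suppose a pair $(x,u)$ gives $y=\dot y=0$. Then $x,\dot x\in\ker C$, and (7) yields
$$
x^TPx=y^Tu-x^TN\dot x=0 .
$$
So $x$ vanishes on the kernel of the linear map $(x,u)\mapsto(y,\dot y)$, and is therefore a linear function of $(y,\dot y)$. By (7), $u$ is then a linear function of $(y,\dot y,\ddot y)$ along smooth trajectories. The same reasoning applies to $H_2$. Lemma 3 now applies with $r=\tilde r=2$. ∎

**Remark 1.** Replacing $(M,\tilde M)$ by $(M^T,\tilde M^T)$ gives the *transpose* of a linear mode. This changes $S$ to $-S$ and preserves the index, by (5). It also preserves (1), with the same storage and possibly a smaller $\epsilon$. Indeed, the OSNI inequality holds for some $\epsilon>0$ exactly when $\tilde C\tilde M$ vanishes on $\ker(\tilde M+\tilde M^T)$, and $\tilde M^T=-\tilde M$ on that kernel.

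## 4. Stability on a switching schedule

In this section, we first prove a convergence theorem that requires neither Assumptions I–III nor an ordered signal. We then prove converses and deduce the main result. Along a solution, define
$$
w_k=W_{i_k}(z(t_k)),\qquad \eta_k=\max\{0,\ w_{k+1}-W_{i_k}(z(t_{k+1}))\}.
$$
Thus $\eta_k$ is the storage injected at $t_{k+1}$. It is zero for ordered signals.

**Theorem 2.** Consider an NI loop, and let $\rho>0$ and $0<c<\min_i\min_{\|z\|=\rho}W_i(z)$. There are nondecreasing functions $\varphi_i:(0,\infty)\to[0,\infty)$ and constants $a_\delta>0$, $0<\delta\le c$, with the following properties.

1. If mode $i$ has index at most a specified $\nu_i$ on $B_\rho$, then $\varphi_i(\tau)=\min\{\tau,1\}^{2\nu_i-1}$. If it is merely damped, then $\varphi_i$ is positive.

2. For any signal, every solution with $\|z(0)\|<\rho$ and $w_0+\sum_k\eta_k\le c$ stays in $B_\rho$ and satisfies
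$$
\sum_{k:\ w_k\ge\delta}\varphi_{i_k}(\tau_k)\le c/a_\delta . \tag{8}
$$
If in addition $\sum_k\varphi_{i_k}(\tau_k)=\infty$, then $z(t)\to0$.

3. If the loop is linear, there is $a>0$ such that, for every ordered signal and every initial state,
$$
w_k\le w_0\exp\Big(-a\sum_{j<k}\varphi_{i_j}(\tau_j)\Big). \tag{9}
$$

*Proof.* Let $\mathcal K_{i,\delta}=\{z\in B_\rho:\delta\le W_i(z)\le c\}$. This set is nonempty and compact, and mode $i$ solutions starting in it stay in $B_\rho$. Let $\Delta_i(z,\tau)$ be the decrease of $W_i$ over time $\tau$ along the mode $i$ solution from $z$. It is continuous in $z$ and nondecreasing in $\tau$. We first arrange that
$$
\Delta_i(z,\tau)\ge a_\delta\varphi_i(\tau)\qquad\text{for }z\in\mathcal K_{i,\delta},\ \tau>0. \tag{10}
$$
Since $\mathcal I$ is finite, the modes can be treated separately.

Suppose the index is at most $\nu_i$, and put $m=2\nu_i-2$. By equivalence of norms on polynomials of degree at most $m$, there is $\gamma_0>0$ such that
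$$
\int_0^1\Big|\sum_{j=0}^m\frac{c_j\theta^j}{j!}\Big|\,d\theta\ge\gamma_0\sum_{j=0}^m|c_j|
$$
for all real $c_j$. Let $b>0$ be the minimum of $\sum_{j\le m}|L_{F_i}^j\omega|$ on $\mathcal K_{i,\delta}$, and let $\Lambda>0$ bound $|L_{F_i}^{m+1}\omega|$ on $B_\rho$. Since $d_i\ge\omega=|\omega|$, Taylor's formula gives, for $\tau\le1$,
$$
\Delta_i(z,\tau)\ge\gamma_0\tau\sum_{j=0}^m|L_{F_i}^j\omega(z)|\tau^j-\Lambda\tau^{m+2}\ge\tau^{m+1}(\gamma_0b-\Lambda\tau).
$$
For $\tau\le\tau_*:=\min\{1,\gamma_0b/(2\Lambda)\}$, this is at least $\frac12\gamma_0b\tau^{m+1}$. Monotonicity in $\tau$ then gives (10) with constant $\frac12\gamma_0b\tau_*^{m+1}$.

Suppose the mode is merely damped. Set $m_j(\tau)=\min_{z\in\mathcal K_{i,c/j}}\Delta_i(z,\tau)\in(0,c]$, which is nonincreasing in $j$ and nondecreasing in $\tau$. Then $\varphi_i(\tau):=m_{\lceil1/\tau\rceil}(\tau)$ is positive, nondecreasing and at most $c$. We have $m_j(\tau)\ge\varphi_i(\tau)$ for $\tau\le1/j$, and $m_j(\tau)\ge m_j(1/j)$ otherwise. Choosing $j\ge c/\delta$ gives (10) with constant $m_j(1/j)/c$. For all remaining modes, take $\varphi_i=0$.

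Now consider a solution as in Part 2. It satisfies $W_{\sigma(t)}(z(t))\le c$, so it cannot reach the boundary of $B_\rho$ and exists for all time. Also,
$$
w_{k+1}\le w_k-\Delta_{i_k}(z(t_k),\tau_k)+\eta_k. \tag{11}
$$
Summing and using (10) gives (8). The sequence $w_k-\sum_{j<k}\eta_j$ is nonincreasing and bounded, so $w_k$ converges. A positive limit would imply $\sum_k\varphi_{i_k}(\tau_k)<\infty$, by (8). If this series diverges, we therefore have $w_k\to0$. Since $\min_iW_i(z(t))\le w_k$ on $[t_k,t_{k+1})$, it follows that $z(t)\to0$.

For a linear loop, (10) with $\delta=c$ and homogeneity give $\Delta_i(z,\tau)\ge(a_c/c)\varphi_i(\tau)W_i(z)$ for all $z$. Substitution in (11) with $\eta_k=0$ proves (9). ∎

**Remark 2.** Allowing a finite total exchange of storage is in the spirit of Zhao and Hill [13]. For linear modes, the power in (10) is the one found in [11, 12].

The converses use a switching rule that always steers a scalar variable towards zero.

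**Lemma 4.** Fix a schedule. Let $q:[0,T]\to\mathbb R$ be absolutely continuous, with $q(0)=0$ and $\dot q=-s_kb(t)$ on $[t_k,t_{k+1})\cap[0,T]$. Suppose that $0<\alpha\le b(t)\le\beta$ and
$$
s_k=1\ \text{ if }q(t_k)\ge0,\qquad s_k=-1\ \text{ otherwise}. \tag{12}
$$
Then $|q|\le\beta\sup_k\tau_k$ and, for every continuous even function $g\ge0$,
$$
\int_0^Tg(q(t))\,dt\le\frac2\alpha\sum_k\int_0^{\beta\tau_k}g(r)\,dr .
$$

*Proof.* On the $k$th interval, $|q|$ decreases until it reaches zero, if it does, and then increases to at most $\beta\tau_k$. This gives the first bound. It also shows that the total increase of $G(t)=\int_0^{|q(t)|}g(r)\,dr$ is at most $\sum_k\int_0^{\beta\tau_k}g(r)\,dr$. Since $G\ge0$ and $G(0)=0$, its total variation is at most twice its total increase. Finally, $|\dot G|\ge\alpha g(q)$ almost everywhere. ∎

**Theorem 3.** Consider a linear NI loop with common storage whose modes are all damped, and let $\nu$ be their largest index. Suppose some mode of index $\nu$ occurs together with its transpose. Then the loop is asymptotically stable on a schedule if and only if
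$$
\sum_k\tau_k^{2\nu-1}=\infty .
$$
If the series converges, a single signal, independent of the state, has solutions that start arbitrarily near the origin and do not tend to it.

*Proof.* The series $\sum\tau_k^m$ and $\sum\min\{\tau_k,1\}^m$ diverge together, so sufficiency follows from (9).

Suppose the series converges. Then $\nu\ge2$, because $\sum\tau_k=\infty$. In the coordinates (4), the mode and its transpose are $\dot\zeta=(sS-R)\zeta$ with $s=\pm1$. By (5) and the minimality of $\nu$, there is a unit vector $\zeta_0$ with $RS^j\zeta_0=0$ for $j\le\nu-2$.

Generate $s(t)$ by (12) and $\dot q=-s$, $q(0)=0$. Put $\bar\zeta=e^{-qS}\zeta_0$, so that $\|\bar\zeta\|=1$ and $\dot{\bar\zeta}=sS\bar\zeta$. Taylor's formula gives $\|R^{1/2}\bar\zeta\|\le C_0|q|^{\nu-1}$ for a constant $C_0$. By Lemma 4,
$$
\int_0^\infty\|R^{1/2}\bar\zeta\|^2dt\le\frac{2C_0^2}{2\nu-1}\sum_k\tau_k^{2\nu-1}<\infty .
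$$
Choose $T$ so that the integral over $[T,\infty)$ is at most $1/2$. Let $\zeta$ be the solution on $[0,\infty)$ with $\zeta(T)=\bar\zeta(T)$. The error $e=\zeta-\bar\zeta$ obeys $\dot e=sSe-Re-R\bar\zeta$, and hence
$$
\frac d{dt}\|e\|^2=-2e^TRe-2e^TR\bar\zeta\le\tfrac12\|R^{1/2}\bar\zeta\|^2 .
$$
Thus $\|e(t)\|\le1/2$ and $\|\zeta(t)\|\ge1/2$ for $t\ge T$. Scaling this solution completes the proof. ∎

By Remark 1, any damped linear mode can be paired with its transpose. The power in Theorem 2 therefore cannot be lowered for any such mode. We now state the main result.

**Theorem 4.** Let a schedule with gaps $\tau_k$ be given.

(a) Every linear standard loop is asymptotically stable on it if and only if $\sum_k\tau_k^7=\infty$.

(b) Every analytic standard loop is asymptotically stable on it if and only if $\sum_k\tau_k^m=\infty$ for every integer $m\ge1$.

(c) Every standard loop is asymptotically stable on it if and only if $\limsup_k\tau_k>0$. The same equivalence holds for smooth standard loops.

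In each case, if the condition holds and the $W_i$ are radially unbounded, attractivity is global. If the condition fails, there is a counterexample in the class with two modes, $p=1$, globally Lipschitz dynamics, common storage and radially unbounded $W$.

*Proof.* We first prove sufficiency. Ordered signals have $\eta_k=0$. The series $\sum\varphi_{i_k}(\tau_k)$ in Theorem 2 diverges by Theorem 1 in case (a), and by Lemma 2 in case (b). In case (c), it diverges because every mode is damped, so every $\varphi_i$ is positive and nondecreasing. Hence all solutions with $\|z(0)\|<\rho$ and $\max_iW_i(z(0))\le c$ tend to zero. With radially unbounded $W_i$, any initial state is covered by choosing $c$, and then $\rho$, large enough.

For necessity in (a), consider the two modes $s=\pm1$ of
$$
\begin{aligned}
H_1:&\quad \dot x_1=sx_2,\quad \dot x_2=s(u-x_1),\quad y=x_1,\\
H_2:&\quad \dot{\tilde x}_1=s\tilde x_2,\quad \dot{\tilde x}_2=s(\tilde u-2\tilde x_1)-\tilde x_2,\quad \tilde y=\tilde x_1.
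\end{aligned} \tag{13}
$$
The functions $V=\frac12\|x\|^2$ and $\tilde V=\tilde x_1^2+\frac12\tilde x_2^2$ give equality in (1) with $\epsilon=1$. Also,
$$
2W=(x_1-\tilde x_1)^2+\tilde x_1^2+x_2^2+\tilde x_2^2 .
$$
Along any signal, a constant $y$ forces $x=(y,0)$ and $u=y$. A constant $\tilde y$ forces $\tilde x=(\tilde y,0)$ and $\tilde u=2\tilde y$. Hence Assumptions I–III hold.

The two modes are transposes of each other, since
$$
M=\begin{bmatrix}0&s\\-s&0\end{bmatrix},\qquad \tilde M=\begin{bmatrix}0&s\\-s&-1\end{bmatrix}.
$$
For $s=1$ and $z(0)=(2,0,1,0)$, we find $\tilde x_2(t)=-t^3/6+O(t^4)$. Thus $d=\tilde x_2^2=O(t^6)$, and the index exceeds $3$. It equals $4$ by Theorem 1. Theorem 3 now shows that $\sum\tau_k^7=\infty$ is necessary.

For necessity in (b) and (c), note that failure of either condition implies $\tau_k\to0$. Let $\bar\tau=\max_k\tau_k$. We construct an odd, globally Lipschitz, increasing function $\kappa$ and a nondecreasing function $\gamma$ on $[0,\infty)$ such that
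$$
|\kappa(r)|\le|r|\gamma(|r|),\qquad \sum_k\tau_k^3\gamma(\tau_k)^2\le\frac1{50},\qquad \bar\tau^2\gamma(\bar\tau)\le\frac18 . \tag{14}
$$
In case (b), choose $m$ with $\sum\tau_k^m<\infty$. The analytic function $\kappa(r)=\delta\tanh^{2m+1}r$, with $\gamma(r)=\delta r^{2m}$, satisfies (14) for small $\delta>0$.

In case (c), let $n_j$ be the finite number of indices $k$ with $\tau_k>1/j$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
$$
\gamma(r)=\delta\sum_{j\ge1}\frac{e^{-j}}{1+n_j}\chi(jr),\qquad \kappa(r)=r\big(\gamma(r)+\gamma(-r)\big).
$$
The series converges uniformly with all its derivatives. Its sum is zero for $r\le0$, positive for $r>0$ and constant for $r\ge2$. Hence $\kappa$ is smooth, increasing and globally Lipschitz. Moreover, $\sum_k\gamma(\tau_k)\le\delta$, so (14) holds for small $\delta>0$.

With either choice of $\kappa$, consider
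$$
\begin{aligned}
H_1:&\quad \dot x_1=s\kappa(x_2),\quad \dot x_2=s(u-x_1),\quad y=x_1,\\
H_2:&\quad \dot{\tilde x}=\tilde u-2\tilde x,\quad \tilde y=\tilde x .
\end{aligned}
$$
Let $K(r)=\int_0^r\kappa$. The functions $V=\frac12x_1^2+K(x_2)$ and $\tilde V=\tilde x^2$ give equality in (1) with $\epsilon=1$. Assumptions I–III are checked exactly as for (13). With $b=x_1-\tilde x$ and $v=x_1-2\tilde x$, the closed loop satisfies
$$
W=\tfrac12b^2+\tfrac12(b-v)^2+K(x_2),\quad \dot W=-v^2,\quad \dot x_2=-sb,\quad \dot v=s\kappa(x_2)-2v .
$$
In particular, $W$ is positive definite and radially unbounded.

Use the sampled feedback rule (12) with $q=x_2$, and start at $(x_1,x_2,\tilde x)=(2\mu,0,\mu)$, where $0<\mu\le1/2$. Then $b(0)=\mu$, $v(0)=0$ and $W(0)=\mu^2$. Consequently, $|b|\le2\mu$ at all times.

Suppose $b$ first reaches $\mu/2$ at time $T$. Lemma 4, with $\alpha=\mu/2$ and $\beta=2\mu$, and (14) give
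$$
\int_0^T\kappa(x_2)^2dt\le\frac{32}3\mu^2\sum_k\tau_k^3\gamma(\tau_k)^2\le\frac{\mu^2}4,\qquad K(x_2(T))\le2\mu^2\bar\tau^2\gamma(\bar\tau)\le\frac{\mu^2}4 .
$$
Since $\frac d{dt}v^2\le\kappa(x_2)^2-3v^2$, we obtain $|v(T)|\le\mu/2$ and $\int_0^Tv^2dt\le\mu^2/12$. Therefore,
$$
\frac{11}{12}\mu^2\le W(T)\le\frac{\mu^2}8+\frac{\mu^2}2+\frac{\mu^2}4=\frac78\mu^2,
$$
which is impossible. Hence $b(t)>\mu/2$ for all $t$. Since $\mu$ can be arbitrarily small, the origin is not locally attractive under this switching rule. ∎

**Remark 3.** The counterexamples satisfy all hypotheses of [6, Theorem 3] and of its common storage corollary. The proof there shows that $W_\sigma$ decreases strictly. The gap is in the passage to the limit set, because the assumptions exclude lossless motions of single modes but not those of their convex combinations.

For a class of linear loops, a steady-state condition on these convex combinations is exactly what is needed to remove all restrictions on the schedule.

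**Theorem 5.** Consider a linear standard loop with common storage and $n\in\{p,2p\}$. (By (6), the last condition is automatic when $p=1$.) Let $A_i,\tilde A_i$ be the state matrices of $H_1,H_2$. The following are equivalent.

(a) Every solution tends to zero, for every signal.

(b) The origin is exponentially stable, uniformly over all signals.

(c) All convex combinations of the $A_i$, and all convex combinations of the $\tilde A_i$, are nonsingular.

*Proof.* We use the coordinates (4), in which all forward transition matrices have norm at most one. Put $\mathcal A_i=S_i-R_i$, and let a subscript $\lambda$ denote a convex combination. Condition (c) says that all $M_\lambda$ and $\tilde M_\lambda$ are invertible, or equivalently that all $\mathcal A_\lambda$ are. Clearly (b) implies (a).

If (c) fails, then $\mathcal A_\lambda\zeta_0=0$ for some $\lambda$ and some unit vector $\zeta_0$. By the Lie product formula, for each $j\ge0$ there is a signal on $[j,j+1)$ with finitely many switches whose transition matrix moves $\zeta_0$ by at most $2^{-j-2}$. For the concatenated signal, the solution from $\zeta_0$ satisfies $\|\zeta(j)-\zeta_0\|\le1/2$ for all $j$. Hence (a) fails.

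Now assume (c). It suffices to show that the norms of the transition matrices over $[0,1]$ have supremum less than one. Suppose not, and take signals and unit initial states with $\|\zeta(1)\|\to1$. As in [8, 9], pass to a subsequence along which the solutions converge uniformly and the indicator functions of the modes converge weak-$*$. The limit satisfies $\dot\zeta=\mathcal A_{\lambda(t)}\zeta$ and $\|\zeta\|\equiv1$ on $[0,1]$, with measurable convex weights $\lambda(t)$. Hence $\sum_i\lambda_i(t)d_i(z(t))=0$ almost everywhere.

By (2), for almost every $t$ we have $\tilde C\tilde f_i(\tilde x,y)=0$ whenever $\lambda_i(t)>0$. Thus $\tilde y$ is constant. By Theorem 1, $\tilde x$ is determined in each mode by the output and its derivative. The continuous function $\tilde x$ therefore takes finitely many values and is constant. It follows that $\tilde M_{\lambda(t)}(\tilde P\tilde x-\tilde C^Ty)=0$ almost everywhere. By (c) and the injectivity of $\tilde C^T$, the output $y$ is constant.

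If $n=p$, then $x=C^{-1}y$ is constant. If $n=2p$, then (6) and a dimension count give $M_i\operatorname{im}C^T=\ker C$ for every $i$. By (c), the same identity holds for every $M_\lambda$. Since $\dot x=M_{\lambda(t)}(Px-C^Tu)\in\ker C$, we obtain $Px\in\operatorname{im}C^T$, at all times by continuity. Any difference $\xi$ of two values of $x$ then satisfies $C\xi=0$ and $P\xi\in\operatorname{im}C^T$. Hence $\xi^TP\xi=0$, and $x$ is again constant.

Thus $\mathcal A_{\lambda(t)}\zeta=0$ with $\zeta\neq0$, contrary to (c). ∎

## 5. Illustrative Example

In this section, we apply the results to an undamped structure with $\ell$ resonances:
$$
\dot x_{2j-1}=s\theta_jx_{2j},\qquad \dot x_{2j}=s\theta_j(c_ju-x_{2j-1}),\qquad y=\sum_{j=1}^\ell c_jx_{2j-1}.
$$
Here $s=\pm1$, the frequencies $\theta_j>0$ are distinct, $c_j\ne0$ and $\sum c_j^2=1$. We connect it to the positive position feedback controller $H_2$ in (13).

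With $V=\frac12\|x\|^2$, we have $\dot V=u\dot y$, and $W$ is positive definite because $|y|\le\|x\|$. The two modes are transposes of each other. For $\ell\ge2$, the loop is not standard, since $n>2p$ contradicts (6). It therefore lies outside the setting of [6], but Theorems 2 and 3 still apply.

The plant is observable, so Condition 1 of Lemma 3 holds with $r=2\ell$. Condition 2 holds with $\tilde r=2$, because
$$
\tilde x=(\tilde y,\,s\dot{\tilde y}),\qquad \tilde u=\ddot{\tilde y}+\dot{\tilde y}+2\tilde y .
$$
There is no nonzero equilibrium, as $M$, $\tilde M$ and $Q$ are invertible. Hence both modes have index at most $2\ell+2$, and in particular are damped. Since $d=\tilde x_2^2$, the matrix $R$ has rank one, and (5) shows that the index is exactly $2\ell+2$. By Theorem 3, the loop is asymptotically stable on a schedule if and only if
$$
\sum_k\tau_k^{4\ell+3}=\infty .
$$

For $\tau_k=(k+1)^{-\alpha}$ with $0<\alpha\le1$, the criterion is $\alpha\le1/(4\ell+3)$. Take $\ell=1$ and $\theta_1=c_1=1$, which gives the standard loop (13). For $\alpha=1/7$, the gaps tend to zero, yet (9) gives $w_k\le w_0(k+1)^{-a}$ for every mode sequence. For $\alpha=1/6$, some mode sequence prevents convergence, although both closed-loop modes have the same Hurwitz characteristic polynomial $\lambda^4+\lambda^3+3\lambda^2+\lambda+1$.

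Finally, give the plant in (13) the hardening spring used in [6], so that $\dot x_2=s(u-x_1-x_1^3)$, and add $\frac14x_1^4$ to $V$. An equilibrium requires $x_1+x_1^3=x_1/2$, so the origin is the only one. Lemma 3 applies with $r=\tilde r=2$, and $W$ is radially unbounded. By Theorem 2, all solutions of this nonlinear loop tend to zero whenever $\sum\tau_k^7=\infty$.

## 6. Conclusion

We have characterized the schedules on which the hypotheses of [6] guarantee asymptotic stability of a switched NI–OSNI loop. The condition is divergence of $\sum\tau_k^7$ for linear loops with quadratic storage, divergence of every power sum for analytic loops, and $\limsup\tau_k>0$ for smooth or locally Lipschitz loops. These conditions are exact for the respective classes, although an individual loop may tolerate faster switching. Theorems 3 and 5 give exact conditions for individual linear loops with common storage, under a transposition hypothesis and for standard loops with $n\in\{p,2p\}$, respectively.
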